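# Delta-Convex Homeomorphisms and Strong Stability of Semidefinite, Lorentz, and Semialgebraic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang, Sun, and Sun deduced from an inverse function theorem that a strongly stable solution of a semidefinite or Lorentz complementarity problem depends semismoothly on parameters. This paper strengthens the conclusion to delta-convexity: locally, each component of the solution is a difference of two convex functions. The defining function is assumed to be continuously differentiable and itself delta-convex, as it is when its Jacobian is locally Lipschitz. The result holds for variational inequalities on every closed convex semialgebraic set. It comes from an inverse function theorem for delta-convex functions of Lipschitz semialgebraic maps. The analysis rests on a new structural theorem: every Lipschitz function on $\Re^n$ that is semialgebraic, or more generally definable in a polynomially bounded o-minimal structure, is a difference of two Lipschitz convex functions, with constants that are uniform in definable families.

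## 1 Introduction

Robinson's strong regularity [22] and Kojima's strong stability [10] are the standard guarantees that a solution of a variational inequality (VI) or complementarity problem (CP) persists and stays locally unique under perturbation. They raise two questions: when do they hold, and what kind of function is the resulting solution map? Pang, Sun, and Sun [20] treated both for the semidefinite and Lorentz cones. Their Theorem 6 characterizes the semismooth maps that are locally Lipschitz homeomorphisms and shows that the inverse is semismooth. Their Theorem 17 characterizes strong stability by a linearized problem, and it leads to a semismooth solution map.

The first question has since been studied in depth. Sun [23] gave second-order characterizations at local minimizers of semidefinite programs. Ma and Sun [14] proved that the Aubin property implies strong regularity on $C^2$-cone reducible sets. Ouyang and Milzarek [18] determined when that implication holds for definable prox-regular subdifferentials.

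This paper concerns the second question. On a polyhedral set with $C^2$ data, the solution map is piecewise $C^2$ (see [4, 19] for this theory). Each of its components is therefore locally a difference of convex functions [17, 25]; such a map is called *delta-convex*. Delta-convexity implies semismoothness. It also makes the second derivatives measures, and it turns the implicit form of a program with equilibrium constraints into a difference-of-convex program. On the semidefinite and Lorentz cones, piecewise smoothness is lost, and this route to delta-convexity is closed. The best general results we know are those of Meng, Sun, and Zhao [15], who transfer strong semismoothness to the solution map, and of Bolte, Daniilidis, and Lewis [1], who prove that locally Lipschitz definable maps are semismooth. Neither property implies delta-convexity.

### Regularity of nonsmooth inverse functions

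We prove that delta-convexity survives on these two cones and on every closed convex set definable in a polynomially bounded o-minimal structure. This class contains all spectrahedra, hyperbolicity cones, $p$-order cones, and the copositive cone. There are three results.

* Theorem 6 states that every Lipschitz function on $\Re^n$ definable in such a structure is a difference of two Lipschitz convex functions. For these structures it strengthens the semismoothness theorem of [1]. To our knowledge it is new already for semialgebraic functions.
* Theorem 7 is an inverse function theorem for a delta-convex function of a Lipschitz definable map. For this class it replaces the semismooth inverse of [20, Theorem 6] by a delta-convex one.
* Theorems 11 and 13 show that, when the set is definable and the defining function is delta-convex, strong stability is equivalent to the existence of a delta-convex local solution map. For the linearized semidefinite problem of [20], unique Lipschitz solvability forces each entry of the solution to be a difference of sublinear functions.

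The closest earlier work is that of Veselý and Zajíček [25], who proved that a finite-dimensional bi-Lipschitz map has a delta-convex inverse once the map itself is known to be delta-convex. We use their theorem; our work lies in verifying its hypothesis. The invertibility tests in Theorem 7 come from Gowda [7] and, by curve selection, from Kummer [11]. The conclusion of Theorem 7 is false for general semismooth maps, so some restriction of the class is unavoidable.

## 2 The VI/CP on a Definable Set

Let $K\subseteq\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$. The set $\mathrm{SOL}(K,F)$ consists of the $x\in K$ with $(y-x)^TF(x)\ge0$ for all $y\in K$. With $\Pi_K$ the Euclidean projector, the normal map is
$$\mathbf F_K^{\rm nor}(z)\equiv F(\Pi_K(z))+z-\Pi_K(z).$$
The formulas $z=x-q-F(x)$ and $x=\Pi_K(z)$ match the elements of $\mathrm{SOL}(K,q+F)$ with the solutions of $\mathbf F_K^{\rm nor}(z)=-q$.

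**Definition 1** A solution $x^*$ is *strongly regular* if it has a neighborhood that contains exactly one element $x(q)$ of $\mathrm{SOL}(K,q+F)$ for each small $q$, and $x(\cdot)$ is Lipschitz near $0$. A map is a *locally Lipschitz homeomorphism* near a point if it maps an open neighborhood of the point bijectively onto an open set and is Lipschitz together with its inverse.

Strong stability, as defined in [20], also allows nonconstant perturbations of $F$. We use it only through the following result [20, Theorem 3].

**Theorem 2** Let $F$ be locally Lipschitz and $x^*\in\mathrm{SOL}(K,F)$. Then $x^*$ is strongly stable if and only if it is strongly regular, and if and only if $\mathbf F_K^{\rm nor}$ is a locally Lipschitz homeomorphism near $z^*\equiv x^*-F(x^*)$.

Throughout, *definable* refers to a fixed **polynomially bounded** o-minimal structure on the real field [2]. The semialgebraic sets form such a structure. So do the globally subanalytic sets, and one may adjoin all real power functions. The reader may take "definable" to mean "semialgebraic". A family of sets or functions is definable if it is definable jointly in the variable and a finite-dimensional parameter. A map is definable near a point if its restriction to some ball about the point is definable.

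We use the following facts. The first four can be found in [2].

**(D1)** Objects described by first-order formulas in definable objects are definable. This covers suprema, distances, derivatives, and projectors.

**(D2)** A definable family of sets splits into finitely many definable families of connected $C^1$ manifolds, some of which may be empty. In particular, the number of components of its members is bounded. For each $k$, a definable function on $\Re^n$ is $C^k$ outside a closed nowhere dense definable set.

**(D3)** A definable function of one variable is piecewise continuous and either constant or strictly monotone, with finitely many pieces. Each point in the closure of a definable set is the limit of a continuous definable curve in the set.

**(D4)** For each definable $\Lambda:(0,1)\to\Re$ there is an integer $N$ such that $\Lambda(\lambda)\le\lambda^{-N}$ for all small $\lambda$. This is polynomial boundedness.

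**(D5)** (Kurdyka and Parusiński [12, Section 1]) There is a constant $M=M(n)\ge1$ such that every definable family of subsets of $\Re^n$ splits into finitely many definable families of $M$-quasiconvex sets. Here a set is $M$-quasiconvex if any two of its points $z,z'$ are joined in it by an arc of length at most $M\|z-z'\|$.

## 3 Delta-Convex Homeomorphisms

We need a quantitative form of delta-convexity.

**Definition 3** For an open convex set $D\subseteq\Re^n$ and $f:D\to\Re$, let $[f]_D$ be the infimum of the numbers $c$ such that $f$ is a difference of two convex $c$-Lipschitz functions on $D$. Write $[f]$ when $D$ is the whole space. A map is *delta-convex near* $x$ if, on some open ball $D$ containing $x$, this quantity is finite for each component. A *delta-convex homeomorphism* near $x$ is a locally Lipschitz homeomorphism that is delta-convex near $x$ and whose inverse is delta-convex near the image of $x$.

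Maps with locally Lipschitz Jacobians are delta-convex. Delta-convex maps are semismooth, because convex functions are [16]. A convex $c$-Lipschitz function on $D$ extends to one on $\Re^n$. On an interval, $[f]_D$ is comparable to $\|f'\|_\infty+\operatorname{Var}f'$.

Even strong semismoothness does not imply delta-convexity. Let $f(t)=0$ for $t\le0$, and let $f'(t)=\sum_{k>1/t}(-1)^k/k$ for almost all $t>0$. Then $|f'(t)|\le|t|$, and $f$ is locally piecewise affine away from $0$. Hence $f$ is strongly semismooth everywhere, but $f'$ has infinite variation near $0$. The map $t+f(t)$ is thus a strongly semismooth locally Lipschitz homeomorphism near $0$ whose inverse is not delta-convex.

Parts (b) and (c) of the next lemma are quantitative versions of Hartman's composition theorem [9] and of the mixing lemma in [25].

**Lemma 4** Let $D\subseteq\Re^n$ be open and convex.

(a) $[\cdot]_D$ is a seminorm and is lower semicontinuous under pointwise convergence. Moreover, $[f]$ is the supremum of $[f]_B$ over all open balls $B$ centered at the origin.

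(b) If $H:\Re^k\to\Re$ and $f_1,\dots,f_k:D\to\Re$ have finite seminorms, then $[H(f_1,\dots,f_k)]_D\le2[H]\sum_i[f_i]_D$.

(c) If $f$ is continuous and $f(z)\in\{f_1(z),\dots,f_k(z)\}$ for all $z\in D$, then $[f]_D\le k^2\sum_i[f_i]_D$.

**Proof.** For (a), normalize the convex parts at one point and apply the Arzelà–Ascoli theorem.

For (b), write $H=H_1-H_2$ and $f_i=a_i-b_i$, where the $H_j$ are convex and $L$-Lipschitz, and $a_i,b_i$ are convex and $c_i$-Lipschitz. The function $H_j(f_1,\dots,f_k)+L\sum_i(a_i+b_i)$ is a supremum of functions
$$\text{constant}+\sum_i\big((L+\xi_i)a_i+(L-\xi_i)b_i\big),\qquad|\xi_i|\le L.$$
It is therefore convex and $2L\sum_ic_i$-Lipschitz. Subtracting the two functions gives (b).

For (c), put $c\equiv\sum_ic_i$ and rewrite $f_i=a_i-b$, with convex $c$-Lipschitz functions $a_i$ and a common $b$ of the same kind. Let
$$a\equiv f+b,\qquad\varphi\equiv a+\sum_{i<j}\max\{a_i,a_j\}.$$
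Fix $z_0$ and let $J\equiv\{i:a_i(z_0)=a(z_0)\}$. By continuity, near $z_0$ the function $a$ selects among the $a_i$ with $i\in J$. As $z_0$ is arbitrary, $a$ is $c$-Lipschitz.

Replacing $a$ by $\min_{i\in J}a_i$ in $\varphi$ gives a local minorant of $\varphi$ that is exact at $z_0$. This minorant is convex. Indeed, the terms involving only indices in $J$ combine the increasingly ordered values $a_i$ with the weights $1,1,2,\dots,|J|-1$. Their sum is thus a maximum, over permutations, of nonnegative combinations of the $a_i$.

A continuous function with an exact convex local minorant at every point is convex. To see this, restrict it to a segment, subtract its chord, and test the leftmost point at which a positive maximum is attained. Hence $\varphi$ is convex, and $f=\varphi-(b+\sum_{i<j}\max\{a_i,a_j\})$ proves (c). Q.E.D.

By (b), a composition of delta-convex maps is delta-convex. For inverses we quote Veselý and Zajíček [25, Theorem 5.2].

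**Theorem 5** If $\Phi:\Re^n\to\Re^n$ is delta-convex and a locally Lipschitz homeomorphism near $x^*$, then its local inverse is delta-convex near $\Phi(x^*)$.

The next theorem is the core of the paper. Its proof occupies Section 4.

**Theorem 6** For every definable family of $1$-Lipschitz functions $f:\Re^n\to\Re$, there is a constant $C$ such that $[f]\le C$ for all members of the family. Consequently, a map that is Lipschitz and definable near a point is delta-convex near that point.

The second assertion follows from the first, since the extension $z\mapsto\inf_{z'\in B}\{f(z')+L\|z-z'\|\}$ of an $L$-Lipschitz definable function on a ball $B$ is definable and $L$-Lipschitz.

In [20], invertibility of $\Phi$ is read from $\Psi\equiv\Phi'(x^*;\cdot)$ under the assumption
$$\partial_B\Phi(x^*)\subseteq\partial_B\Psi(0),\tag{1}$$
where $\partial_B$ denotes the set of limits of Jacobians. This assumption can fail for semialgebraic cones; see Subsection 5.2. We therefore let the base point move along an *arc*, by which we mean a continuous definable curve $\gamma:[0,\varepsilon)\to\Re^n$ with $\gamma(0)=x^*$. Put
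$$\Psi_\gamma(h)\equiv\lim_{t\downarrow0}\frac{\Phi(\gamma(t)+th)-\Phi(\gamma(t))}{t}.$$
The constant arc gives $\Psi$. Below, $\operatorname{ind}$ denotes the topological index of an isolated zero.

**Theorem 7** Let $\Theta:\Re^n\to\Re^\ell$ be Lipschitz and definable near $x^*$. Let $G:\Re^\ell\to\Re^n$ be delta-convex near $\Theta(x^*)$, and suppose that $\Phi\equiv G\circ\Theta$ vanishes at $x^*$. The following statements are equivalent:

(a) $\Phi$ is a delta-convex homeomorphism near $x^*$;

(b) $\Phi$ is a locally Lipschitz homeomorphism near $x^*$;

(c) $x^*$ is an isolated zero, and $\operatorname{sgn}\det V=\operatorname{ind}(\Phi,x^*)=\pm1$ for all $V\in\partial_B\Phi(x^*)$.

When they hold, each component of $\Psi^{-1}$ is a difference of two sublinear functions. If $G$ is also continuously differentiable, then all the maps $\Psi_\gamma$ exist, and (a)–(c) are equivalent to each of the following:

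(d) $\Psi_\gamma$ is a globally Lipschitz homeomorphism for every arc $\gamma$;

(e) $\Psi_\gamma$ vanishes only at the origin for every arc $\gamma$.

**Proof.** By Theorem 6 and Lemma 4(b), $\Phi$ is delta-convex near $x^*$. Theorem 5 then gives (a) $\Leftrightarrow$ (b). Since $\Phi$ is semismooth, (b) $\Leftrightarrow$ (c) and the formula $(\Phi^{-1})'(0;\cdot)=\Psi^{-1}$ follow from [7] and [20, Theorem 6]. Directional derivatives of convex functions are sublinear, which proves the assertion on $\Psi^{-1}$.

Now let $G$ be $C^1$, and put $A\equiv JG(\Theta(x^*))$. The difference quotients of $\Theta$ along $\gamma$ are bounded and definable in $t$, so they converge by (D3). Multiplying the limit by $A$ gives $\Psi_\gamma(h)$.

Under (b), $\Psi_\gamma$ inherits the two-sided Lipschitz bounds of $\Phi$. Its range is closed, and it is open by invariance of domain. Thus (b) $\Rightarrow$ (d) $\Rightarrow$ (e).

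If (b) fails, there are $x^k\to x^*$, $t_k\downarrow0$, and a unit vector $h$ such that $\Phi(x^k+t_kh)-\Phi(x^k)=o(t_k)$; compare [11]. Along a subsequence, the corresponding quotients of $\Theta$ tend to some $v$ with $Av=0$. Apply curve selection at $(x^*,0,v)$ to the set of triples
$$\big(x,\ t,\ (\Theta(x+th)-\Theta(x))/t\big),\qquad t>0.$$
By (D3), the curve can be parametrized by $t$. Its first component is an arc with $\Psi_\gamma(h)=Av=0$, so (e) fails. Q.E.D.

**Corollary 8** Let $\Theta$ be as above, and let $G:\Re^{\ell+m}\to\Re^n$ be $C^1$ and delta-convex near $(\Theta(x^*),p^*)$. Suppose that $G(\Theta(\cdot),p^*)$ vanishes at $x^*$ and satisfies one of (a)–(e). For $p$ near $p^*$, the equation $G(\Theta(x),p)=0$ has a unique solution $x(p)$ near $x^*$, and $x(\cdot)$ is delta-convex near $p^*$.

**Proof.** Near $x^*$, the Lipschitz constant of $G(\Theta(\cdot),p)-G(\Theta(\cdot),p^*)$ tends to $0$ as $p\to p^*$. Hence, locally and for some $c,C>0$,
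$$\|G(\Theta(x),p)-G(\Theta(x'),p')\|\ge c\|x-x'\|-C\|p-p'\|.$$
By invariance of domain, $(x,p)\mapsto(G(\Theta(x),p),p-p^*)$ is a locally Lipschitz homeomorphism. Its inverse is delta-convex by Theorem 7. Evaluate this inverse at $(0,p-p^*)$. Q.E.D.

## 4 Lipschitz Definable Functions

We prove Theorem 6 by induction on $n$. The function is smooth away from finitely many Lipschitz graphs. Above each graph, Taylor's formula expresses it as a superposition of layers built from Lipschitz functions of $n-1$ variables. A direct estimate of this superposition diverges logarithmically. We obtain a convergent sum by sorting the layers according to a gauge $\Omega$: where $\Omega$ is of size $\lambda$, a layer costs $O(\lambda)$, and only $O(\log(1/\lambda))$ scales occur.

Induction over Lipschitz graphs is familiar from Lipschitz stratification and triangulation [21, 24]. The gauge is modeled on the estimates of Glaeser [6] and of Fefferman and Phong [5].

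Throughout this section, $f$ ranges over the given family. Every auxiliary object other than an integral or an infinite sum is given by a fixed formula in the parameter of $f$ and in the scalars $\lambda$ and $s$ introduced below. By (D1), each such object forms a definable family. The letter $C$ denotes varying constants that are independent of $f$, $\lambda$, and $s$.

### 4.1 Two covering lemmas

The derivative estimate in the first lemma goes back to Gromov [8]; see also Kurdyka and Pawłucki [13].

**Lemma 9** Let $n\ge1$. There are finitely many orthonormal coordinate systems $(x,y)\in\Re^{n-1}\times\Re$ and, in each, a definable family of $1$-Lipschitz functions $\theta:\Re^{n-1}\to\Re$ with the following property. If $\rho$ is the distance to the union of the graphs $y=\theta(x)$, then $\rho(0)=0$, $f$ is $C^5$ on $\{\rho>0\}$, and
$$|\partial^\alpha f|\le C\rho^{1-|\alpha|},\qquad1\le|\alpha|\le5.\tag{2}$$

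**Proof.** Consider the points near which $f$ is $C^6$ and each partial derivative of order at most six has constant sign in $\{-,0,+\}$. Their complement $Z$ is closed, definable, and nowhere dense. By (D2), $Z$ splits into finitely many families of $C^1$ manifolds of dimension less than $n$.

Take a finite $1/(2M)$-net of the unit sphere, with $M$ as in (D5). Each point of one of these manifolds has a unit normal. We can therefore split the manifolds into definable pieces such that, on each piece, some vector $\nu$ of the net satisfies $|\nu^T\tau|\le\|\tau\|/(2M)$ for all vectors $\tau$ tangent to the manifold. Split these pieces again by (D5). Integration along arcs gives
$$|\nu^T(z-z')|\le\tfrac12\|z-z'\|$$
for any two points of one piece. With $\nu$ as the $y$-direction, the piece lies in the graph of the $1$-Lipschitz function
$$\theta(x)\equiv\inf\{y'+\|x-x'\|:(x',y')\text{ in the piece}\}.$$
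Take $\theta=0$ for an empty piece, and add one hyperplane through the origin.

Estimate (2) is clear for $|\alpha|=1$. Suppose it holds for $h=\partial^\alpha f$ with $|\alpha|\le4$. Consider the segment with center $z$, half-length $\rho(z)/2$, and direction $e_i$. On it, $\partial_i^2h$ has constant sign, so $\partial_ih$ is monotone. On one half of the segment, $\partial_ih$ therefore keeps its sign and has modulus at least $|\partial_ih(z)|$. Hence $|\partial_ih(z)|\le4\max|h|/\rho(z)$, the maximum being taken over the segment. Since $\rho\ge\rho(z)/2$ there, (2) follows by induction. A rotation of coordinates changes only $C$. Q.E.D.

Let $\mathbb H\equiv\Re^{n-1}\times(0,\infty)$, with points $(x,u)$.

**Lemma 10** Let $\Omega:\mathbb H\to[0,\infty)$ range over a definable family. Suppose that $\Omega=0$ for $u\ge4$ and that, for a fixed $A>0$,
$$|\Omega(x,u)-\Omega(x',u)|\le A\|x-x'\|/u.\tag{3}$$
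There are an integer $m$ and functions $w_1,\dots,w_m:\Re^{n-1}\to[0,4]$, depending definably on $\Omega$ and on $\lambda>0$, with the following properties. Each $w_i$ is $(4A/\lambda)$-Lipschitz. Whenever $\Omega(x,u)\ge\lambda$, there is an index $i$ such that
$$u\le w_i(x)\quad\text{and}\quad\Omega(x,t)\ge\lambda/4\ \text{ for all }t\in(u,w_i(x)).\tag{4}$$
The integer $m$ depends only on the family.

**Proof.** By (D2), the sets $\{u:\Omega(x,u)\ge\lambda/2\}$ have at most $m$ components, uniformly in $\Omega$, $x$, and $\lambda$. Put $L\equiv4A/\lambda$ and $E_1\equiv\{\Omega\ge\lambda\}$. For $i=1,\dots,m$, define
$$w_i(x)\equiv\sup_{(x',u')\in E_i}(u'-L\|x-x'\|)_+,$$
$$E_{i+1}\equiv\{(x,u)\in E_i:\Omega(x,t)<\lambda/4\text{ for some }t\in(u,w_i(x))\},$$
with $w_i=0$ if $E_i$ is empty. Each $w_i$ is $L$-Lipschitz, and (4) holds on $E_i\setminus E_{i+1}$. It remains to show that $E_{m+1}$ is empty.

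Suppose that $(x_0,u_0)\in E_{m+1}$. The definitions successively produce points $(x_j,u_j)\in E_{m+1-j}$ and numbers $t_j$ such that, for $0\le j<m$,
$$u_j<t_j<u_{j+1}-L\|x_{j+1}-x_j\|,\qquad\Omega(x_j,t_j)<\lambda/4.$$
Summing the inequalities gives $L\|x_j-x_0\|\le u_j$. By (3), $|\Omega(x_0,t)-\Omega(x_j,t)|\le\lambda/4$ for $t\ge u_j$. Thus
$$\Omega(x_0,u_j)\ge3\lambda/4,\qquad\Omega(x_0,t_j)<\lambda/2.$$
Since $u_0<t_0<u_1<\dots<u_m$, the set $\{u:\Omega(x_0,u)\ge\lambda/2\}$ has at least $m+1$ components. This contradicts the choice of $m$. Q.E.D.

### 4.2 The induction

**Proof of Theorem 6.** The case $n=0$ is trivial. Assume the theorem for all definable families on $\Re^{n-1}$.

*Step 1: the cost of one layer.* Let $0<\lambda\le1$. Let $w:\Re^{n-1}\to[0,\infty)$ be $(C/\lambda)$-Lipschitz, and let $\phi:\operatorname{cl}\mathbb H\to\Re$ satisfy
$$\phi(x,0)=0,\qquad|\phi(x,u)-\phi(x',u')|\le C_0\big(\lambda\|x-x'\|+\lambda^2|u-u'|\big)\tag{5}$$
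for a fixed $C_0>0$. Both are assumed to range over definable families. On $\Re^{n-1}\times\Re$ define
$$T(w,\phi)(x,u)\equiv\Big(1-\frac{u_+}{w(x)}\Big)_+\phi(x,w(x)),$$
with value $0$ where $w(x)=0$. We claim that
$$[T(w,\phi)]\le C\lambda.\tag{6}$$

Put $v(x)\equiv\phi(x,w(x))/(C_0\lambda^2)$. Then $|v|\le w$, and $v$ is $(C/\lambda)$-Lipschitz. The induction hypothesis, applied to $\lambda v/C$ and $\lambda w/C$, gives $[v]+[w]\le C/\lambda$. By Lemma 4(b), the function $a\equiv(w-u_+)_+$ also satisfies $[a]\le C/\lambda$.

The convex Lipschitz function $H(\xi,\omega)\equiv\max_{|t|\le2}(2t\xi-t^2\omega)$ equals $\xi^2/\omega$ when $|\xi|\le2\omega$ and $\omega>0$. It vanishes at the origin. Since $0\le a\le w$,
$$T(w,\phi)=\tfrac14C_0\lambda^2\big(H(a+v,w)-H(a-v,w)\big).$$
Lemma 4(b) now gives (6).

By Lemma 4(a) and Riemann sums, we may integrate (6) over a compact interval of a parameter on which the layer depends continuously at each point.

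*Step 2: reduction to an integral.* It suffices to bound $[f]_B$ for the open unit ball $B$. Indeed, the functions $f(R\,\cdot)/R$ with $R>0$ form a definable family of $1$-Lipschitz functions, and Lemma 4(a) applies.

Take the graphs of Lemma 9. For $z=(x,y)\in B$, choose a nearest graph $y=\theta(x)$ and put $u\equiv y-\theta(x)$. Then $|u|\le2\rho(z)\le2$. If $u=0$, then $f(z)=f(x,\theta(x))$, and the induction hypothesis applies to this function of $x$. The case $u<0$ is symmetric to the case $u>0$. So fix one graph and put
$$g(x,u)\equiv f(x,\theta(x)+u),\qquad r(x,u)\equiv\rho(x,\theta(x)+u),$$
$$\mathcal R\equiv\{(x,u)\in\mathbb H:u\le2,\ u\le2r(x,u)\}.$$
We shall find a bounded number of functions on $\Re^n$, with seminorms at most $C$, such that $g$ agrees with one of them at each point of $\mathcal R$. This will finish the proof: $[\theta]\le C$ by induction, so Lemma 4(b) permits the substitution $u=y-\theta(x)$, and Lemma 4(c) then bounds $[f]_B$.

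Let $\beta(t)\equiv\min\{1,(2-t)_+\}$, with $\beta(\infty)=0$. For a nonnegative $L$-Lipschitz function $w$, put $\beta_w(x,u)\equiv\beta(u/w(x))$. This function is locally Lipschitz on $\mathbb H$, and almost everywhere
$$|\partial_u\beta_w|\le2/u,\qquad\|\nabla_x\beta_w\|\le4L/u.\tag{7}$$
Likewise, the cutoff
$$\zeta\equiv\beta\big(u/(8r)\big)\,\beta(u/2)$$
satisfies $\|\nabla\zeta\|\le C/u$. Its support in $\mathbb H$ lies in the open set $U\equiv\{0<u<32r\}$. On $U$, estimate (2) holds with $u$ in place of $\rho$. Products containing $\zeta$ are understood to vanish outside $U$.

Apply Lemma 10, with $\lambda=1/2$, to the function equal to $r/u$ for $u\le2$ and to $0$ otherwise. We obtain a bounded number of $C$-Lipschitz functions $b\ge0$. For each $(x,u)\in\mathcal R$, one of them satisfies
$$u\le b(x),\qquad\zeta=1\ \text{ on }\{x\}\times[u,b(x)].\tag{8}$$
Fix one such $b$, and define
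$$\sigma\equiv\zeta u\,g_u,\qquad\psi\equiv\beta_b\,\zeta^3u^2g_{uu},\qquad\mathcal I(\phi)(x,u)\equiv\int_0^\infty\Big(1-\frac{u_+}{t}\Big)_+\phi(x,t)\,\frac{dt}{t}.$$
By (2) and (7), $\sigma$ and $\psi$ are $C$-Lipschitz on $\mathbb H$ and bounded in modulus by $Cu$. Extended by zero to $u=0$, they satisfy (5) with $\lambda=1$.

At points satisfying (8), Taylor's formula
$$g(x,u)=g(x,b)-(b-u)g_u(x,b)+\int_u^b(t-u)g_{uu}(x,t)\,dt,\qquad b=b(x),$$
takes the form
$$g=g(\cdot,b(\cdot))-T(b,\sigma)-\int_1^2T(sb,\psi)\,\frac{ds}{s}+\mathcal I(\psi).$$
The first three terms on the right have seminorms at most $C$, by induction and (6). It remains to prove
$$[\mathcal I(\psi)]\le C.\tag{9}$$

*Step 3: the gauge.* On $U$, with the derivatives of $f$ evaluated at $(x,\theta(x)+u)$, define
$$W\equiv u|f_{yy}|+u^2|f_{yyy}|+u^4\|\nabla f_{yy}\|^2+u^6\|\nabla f_{yyy}\|^2,\qquad\Omega\equiv\zeta\sqrt W.$$
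By (2), $W\le C$. Differentiating $\psi$ and using (7), we get almost everywhere
$$|\psi|\le u\,\Omega^2,\qquad|\partial_u\psi|\le C\Omega^2,\qquad\|\nabla_x\psi\|\le C\Omega.\tag{10}$$

For each fixed $u$, the function $W$ is locally Lipschitz in $x$. Estimate (2) for the orders four and five gives, for almost all $x$,
$$\|\nabla_xW\|\le C\big(u\|\nabla f_{yy}\|+u^2\|\nabla f_{yyy}\|\big)\le C\sqrt W/u.$$
Considering $\sqrt{W+\varepsilon}$ and letting $\varepsilon\downarrow0$, we see that $\sqrt W$ is locally $(C/u)$-Lipschitz in $x$. Hence $\Omega$ satisfies the hypotheses of Lemma 10.

Next we show that, for every $x$,
$$\int_0^\infty\Omega(x,u)^2\,\frac{du}{u}\le C.\tag{11}$$
On $U_x\equiv\{u:(x,u)\in U\}$, put $h_j(u)\equiv u^j\partial_y^j\nabla f(x,\theta(x)+u)$ for $0\le j\le3$. These functions are bounded by (2). By (D2), the sets on which a component of $h_j'$ is positive or negative consist of a bounded number of intervals. Thus $\int_{U_x}\|h_j'\|\,du\le C$. The identity
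$$h_{j+1}/u=h_j'-jh_j/u$$
then gives $\int_{U_x}\|h_j\|\,du/u\le C$, successively for $j=1,2,3$. Since $W\le C(\|h_1\|+\|h_2\|+\|h_3\|)$, estimate (11) follows.

Let $\Lambda(\lambda)$ be the supremum of $u'/u$ over all members of the family, all $x$, and all $0<u\le u'$ such that $\Omega(x,\cdot)\ge\lambda/4$ on $(u,u')$. By (11), $\Lambda(\lambda)\le\exp(C/\lambda^2)<\infty$. The function $\Lambda$ is definable and nonincreasing. By (D4), there is therefore an integer $N\ge1$ with
$$\Lambda(\lambda)\le\lambda^{-N},\qquad0<\lambda\le\tfrac12.$$
This is the only use of polynomial boundedness. For these $\lambda$, Lemma 10 supplies $(C/\lambda)$-Lipschitz functions $w_{\lambda,1},\dots,w_{\lambda,m}$ such that
$$\{\Omega\ge\lambda\}\subseteq\bigcup_{i=1}^m\{(x,u):\lambda^Nw_{\lambda,i}(x)\le u\le w_{\lambda,i}(x)\}.\tag{12}$$

*Step 4: summation.* With $w=w_{\lambda,i}$, put $\chi_{\lambda,i}\equiv\beta_w-\beta_{\lambda^Nw/2}$. This function takes values in $[0,1]$. It equals $1$ on the $i$th set in (12) and vanishes unless $\lambda^Nw/2<u<2w$. By (7),
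$$|\partial_u\chi_{\lambda,i}|\le C/u,\qquad\|\nabla_x\chi_{\lambda,i}\|\le C/(\lambda u).\tag{13}$$

Put $P_\lambda\equiv\prod_i(1-\chi_{\lambda,i})$ for $\lambda\le1/2$, and $P_1\equiv1$. For $\lambda\le1/2$, the function $P_\lambda$ vanishes on $\{\Omega\ge\lambda\}$, so (10) gives $|\psi P_\lambda|\le\lambda^2u$. Since $\psi=0$ for $u\ge4$, we have $|\mathcal I(\psi P_\lambda)|\le4\lambda^2$. Consequently,
$$\mathcal I(\psi)=\sum_{\lambda=2^{-k},\ k\ge1}\mathcal I\big(\psi(P_{2\lambda}-P_\lambda)\big).\tag{14}$$

We expand each term by means of the identities
$$P_{2\lambda}-P_\lambda=P_{2\lambda}(1-P_\lambda)-P_\lambda(1-P_{2\lambda}),\qquad1-P_\lambda=\sum_i\chi_{\lambda,i}\prod_{j<i}(1-\chi_{\lambda,j}).$$
They express $\psi(P_{2\lambda}-P_\lambda)$ as a signed sum of at most $2m$ functions $\phi$. Each $\phi$ is the product of $\psi$ and at most $2m$ cutoffs satisfying (13), and it has two further properties.

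First, $\phi$ contains a factor $P_\lambda$ or $P_{2\lambda}$. Hence $\Omega\le C\lambda$ wherever $\phi\ne0$; for $\lambda=1/2$ this holds because $\Omega$ is bounded. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. So (10) and (13) give, almost everywhere on $\mathbb H$,
$$|\phi|\le C\lambda^2u,\qquad|\partial_u\phi|\le C\lambda^2,\qquad\|\nabla_x\phi\|\le C\lambda.$$
Since $\mathbb H$ is convex, $\phi$ satisfies (5).

Second, $\phi$ contains a factor $\chi_{\lambda,i}$ or $\chi_{2\lambda,i}$. Hence there is a $(C/\lambda)$-Lipschitz function $w$ such that $\phi$ vanishes unless $\lambda^Nw/2<u<2w$. The substitution $t=sw(x)$ gives
$$\mathcal I(\phi)=\int_{\lambda^N/2}^2T(sw,\phi)\,\frac{ds}{s};$$
both sides vanish where $w(x)=0$.

Because $m$ and $N$ are fixed, the pairs $(sw,\phi)$ belong to finitely many definable families indexed by $f$, $\lambda$, and $s$. Thus (6) holds for all of them with one constant, and $[\mathcal I(\phi)]\le C\lambda\log(1/\lambda)$. By (14) and Lemma 4(a),
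$$[\mathcal I(\psi)]\le C\sum_{k\ge1}k2^{-k}.$$
This proves (9) and completes the induction. Q.E.D.

## 5 VIs and CPs on Definable Sets

If $K$ is definable, then $\Pi_K$ is Lipschitz and definable, hence delta-convex by Theorem 6. The normal map equals $G\circ\Theta$ with
$$\Theta(z)\equiv(\Pi_K(z),z),\qquad G(x,z)\equiv F(x)+z-x.$$
The results of Section 3 therefore apply without any constraint qualification.

**Theorem 11** Let $K$ be closed, convex, and definable, and let $F$ be delta-convex near $x^*\in\mathrm{SOL}(K,F)$. The following statements are equivalent:

(a) $x^*$ is strongly stable;

(b) $\mathbf F_K^{\rm nor}$ is a delta-convex homeomorphism near $z^*$;

(c) some neighborhood of $x^*$ contains exactly one element $x(q)$ of $\mathrm{SOL}(K,q+F)$ for each small $q$, and $x(\cdot)$ is delta-convex near $0$.

Suppose that these hold and that $F=F(\cdot,p^*)$ for a map $F(x,p)$ that is $C^1$ and delta-convex near $(x^*,p^*)$. Then the locally unique solution $x(p)$ of the VI $(K,F(\cdot,p))$ is delta-convex near $p^*$.

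**Proof.** Theorems 2 and 7 give (a) $\Leftrightarrow$ (b). Under (b), the map $x(q)=\Pi_K\big((\mathbf F_K^{\rm nor})^{-1}(-q)\big)$ is a composition of delta-convex maps, which gives (c). Delta-convex maps are locally Lipschitz, so (c) implies strong regularity and hence (a). For the last assertion, apply Corollary 8 to $G(x,z,p)=F(x,p)+z-x$ and compose the implicit function with $\Pi_K$. Q.E.D.

**Corollary 12** In the parametric setting of Theorem 11, the following hold near $p^*$.

(a) If an objective $\vartheta$ is delta-convex near $(x^*,p^*)$, then $p\mapsto\vartheta(x(p),p)$ is a difference of two convex functions.

(b) The distributional second derivatives of $x(\cdot)$ are signed Radon measures, and $x(\cdot)$ has a second-order Taylor expansion at almost every point.

(c) There is a constant $C$ such that every Lipschitz path $p(t)$ in a small ball about $p^*$, with velocity of bounded variation, satisfies
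$$\operatorname{Var}\Big(\frac d{dt}x(p(t))\Big)\le C\big(\|\dot p\|_\infty+\operatorname{Var}\dot p\big).$$

**Proof.** Parts (a) and (c) follow from Lemma 4(b); for (c), use the description of the seminorm on an interval. Part (b) holds for convex functions [3, Sections 6.3 and 6.4], and hence for their differences. Q.E.D.

### 5.1 The semidefinite CP

Let $\mathcal S^n$ be the space of symmetric matrices and $\mathcal S^n_+$ its semialgebraic cone of positive semidefinite matrices. Let $X^*$ solve
$$\mathcal S^n_+\ni X\perp F(X)\in\mathcal S^n_+.$$
Let $\mathcal C$ be the intersection of $F(X^*)^\perp$ with the tangent cone of $\mathcal S^n_+$ at $X^*$. With $\dagger$ denoting the pseudoinverse, put
$$\mathcal A(S)\equiv F(X^*)S(X^*)^\dagger+(X^*)^\dagger SF(X^*).$$
The linearized problem of [20] is
$$\mathcal C\ni S\perp-Q+(JF(X^*)+\mathcal A)(S)\in\mathcal C^*.\tag{15}$$

**Theorem 13** Let $F$ be $C^1$ and delta-convex near $X^*$; for instance, let $JF$ be locally Lipschitz. The following statements are equivalent:

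(a) $X^*$ is strongly stable;

(b) problem (15) has a unique solution $S(Q)$ for each $Q\in\mathcal S^n$, and $S(\cdot)$ is Lipschitz;

(c) problem (15) has a unique solution for each $Q$, and every entry of $S(\cdot)$ is a difference of two sublinear functions;

(d) for small $Q$, the CP defined by $Q+F$ has a unique solution $X(Q)$ in a fixed neighborhood of $X^*$, and $X(\cdot)$ is delta-convex near $0$.

If $S(\cdot)$ is $\kappa$-Lipschitz, the sublinear functions in (c) can be chosen $c_n\kappa$-Lipschitz, where $c_n$ depends only on $n$. In (d), there is a convex function $\varphi$ near $0$ such that $X(Q)+\varphi(Q)I$ is convex in the semidefinite order.

**Proof.** The equivalence (a) $\Leftrightarrow$ (b) is part of [20, Theorem 17], and (a) $\Leftrightarrow$ (d) is Theorem 11. Clearly (c) implies (b).

Consider all tuples $(X^*,F(X^*),JF(X^*),\kappa)$, with $\kappa>0$, for which (15) has a single-valued $\kappa$-Lipschitz solution map on $\mathcal S^n$. They form a semialgebraic set, and the entries of $S/\kappa$ form a semialgebraic family of $1$-Lipschitz functions. By Theorem 6, each entry of $S$ equals $f_1-f_2$ with $f_1,f_2$ convex and $c_n\kappa$-Lipschitz. Since $S$ is positively homogeneous, the entry also equals $f_1'(0;\cdot)-f_2'(0;\cdot)$. This proves (b) $\Rightarrow$ (c) and the bound.

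Finally, write $X_{ij}=a_{ij}-b_{ij}$ with convex $a_{ij},b_{ij}$, and put $\varphi\equiv\sum_{i,j}(a_{ij}+b_{ij})$. For each unit vector $v$, the function $v^TXv+\varphi$ is a nonnegative combination of the $a_{ij}$ and $b_{ij}$, and is therefore convex. Q.E.D.

**Remark.** Delta-convexity of $F$ cannot be omitted. Take $n=1$, $X^*=1$, and a $C^1$ function with $F(1)=0$ whose derivative is positive and has infinite variation near $1$. Then $X^*$ is strongly stable and $X(Q)=F^{-1}(-Q)$, which is not delta-convex by Theorem 5. Nor can the conclusion be raised to piecewise smoothness. For $F(X)=X$ and $n\ge2$, the solution map $\Pi_{\mathcal S^n_+}(-Q)$ has infinitely many limiting Jacobians at $0$.

### 5.2 The Lorentz CP

The Lorentz cone is semialgebraic, and for $F$ of class $C^1$ its normal map satisfies (1) by [20, Proposition 7 and Lemma 14]. Suppose that $F$ is also delta-convex. By [20, Theorem 6] and Theorem 11, the Lorentz CP then has a delta-convex local solution map, in the sense of Theorem 11(c), exactly when $(\mathbf F_K^{\rm nor})'(z^*;\cdot)$ is a globally Lipschitz homeomorphism.

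On other semialgebraic cones, even those whose boundary is smooth away from the vertex, this single derivative need not decide strong stability. Take
$$K=\{x\in\Re^3:x_3\ge(x_1^4+x_2^4)^{1/4}\},\qquad F(x)=(-x_1,\ x_2-1,\ x_3+1),\qquad x^*=0.$$
Then $z^*=(0,1,-1)$ lies on the boundary of the polar cone. By the Moreau decomposition and [26], $\Pi_K'(z^*;\cdot)$ is the projector onto the ray through $e\equiv(0,1,1)$. Since $JF$ fixes $e$, the directional derivative of the normal map is the identity.

At $z^*+te$ with $t>0$, however, $J\Pi_K$ is the projector onto $(z^*)^\perp$, because the curvature of the boundary vanishes at $te$. The Jacobian of the normal map there is $\operatorname{diag}(-1,1,1)$, whereas it is $I$ inside the polar cone. Theorem 7(c) fails, so $x^*$ is not strongly stable. The nonconstant arcs in Theorem 7 are thus needed for general cones.

## 6 Conclusion

We have shown that Lipschitz functions definable in a polynomially bounded o-minimal structure are differences of convex functions. For delta-convex functions of such maps, this replaces the semismooth inverse in the theorem of Pang, Sun, and Sun by a delta-convex one. With $C^1$ delta-convex data, strongly stable solutions therefore depend delta-convexly on parameters over the semidefinite cone, the Lorentz cone, and every other closed convex set definable in such a structure.

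Two questions remain open here. Our proof does not cover o-minimal structures that contain the exponential function. It also builds the convex parts through integrals and series, so it does not show that they can be chosen definable.
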